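# ON THE STATIONARY POINTS OF A SMOOTH FUNCTION ON THE UNIT SPHERE, AND CONCURRENT NORMALS IN FIVE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**1. The problem.** Let $\Phi$ be a real $C^\infty$ function on the unit sphere $S$ of $\mathbb R^n$, where $n\ge3$, and put $m=n-1$. For each vector $b$ let

$$\Phi_b(x)=\Phi(x)-b\cdot x .\tag{1.1}$$

Forsythe and Golub [5] described all stationary points of $\Phi_b$ when $\Phi$ is a quadratic form. In the real case, with distinct eigenvalues, there are between $2$ and $2n$ of them, and $2n$ is reached for small $b$. One may ask whether a function of another kind can stay below this number for every $b$. Thus the problem is:

$$\text{how many stationary points can always be obtained by a suitable choice of } b\,?\tag{1.2}$$

If $\Phi$ is the support function of a convex body, the stationary points of $\Phi_b$ correspond to the normals through $b$ (see §6). The *concurrent normals conjecture* [3, Problem A3] asserts that every convex body in $\mathbb R^n$ has an interior point on $2n$ normals.

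Our main result is Theorem (4.1). For $n\ge5$ one can always obtain ten stationary points, counted with multiplicity. One can obtain ten distinct ones under an explicit open and dense condition on $\Phi$. For $n=5$ this is the conjectured number $2n$, and it is best possible. In §5 we show that the stronger geometric fact behind the count, that all the focal regions defined below have a common point, holds for every $\Phi$ if and only if $n\le5$.

The conjecture is elementary in the plane. Heil [8] proved it for $n=3$, and Pardon [11] proved it for $n=4$ when the boundary is $C^{1,1}$. Grebennikov and Panina [7], following Martinez-Maure [9], located points on six normals for smooth bodies in every dimension $n\ge3$. Nasonov and Panina [10] obtained $2n+4$ normals for generic simple polytopes, and they report no known case of the smooth conjecture beyond $n=4$. From Pardon we take the plan of showing that a shortage of normals would retract a ball onto its boundary.

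The present treatment departs from the earlier ones in three respects.

(a) The retraction is replaced by two many-valued maps, made of the stationary points of low index and of high index. The contradiction comes from their disjointness.

(b) We keep track of which Morse inequalities are strict, and we find in every dimension exactly which focal regions are forced to meet.

(c) The vector $b$ ranges over all of $\mathbb R^n$. We place the point on ten normals inside the body only under a further hypothesis (§6), so the interior form of the conjecture for $n=5$ is not settled in general. We make no assertion about the number $2n$ for $n\ge6$.

Extend $\Phi$ smoothly to a neighborhood of $S$. Then $x\in S$ is stationary for $\Phi_b$ if and only if there is a Lagrange multiplier $\lambda$ with

$$N(x,\lambda):=\nabla\Phi(x)-\lambda x=b.\tag{1.3}$$

Let $\kappa_1(x)\le\dots\le\kappa_m(x)$ be the eigenvalues of the Hessian form of $\Phi$ restricted to $x^\perp$. The Hessian of $\Phi_b$ on $S$ has the eigenvalues $\kappa_l-\lambda$, and the proper map $N:S\times\mathbb R\to\mathbb R^n$ has Jacobian $\pm\prod(\kappa_l-\lambda)$. A change of the extension adds the same function of $x$ to $\lambda$ and to every $\kappa_l$.

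The *$l$th focal sheet* is the compact set
$$F_l=\{N(x,\kappa_l(x)):x\in S\}.$$
Call $b$ *regular* if it lies on no focal sheet, that is, if $\Phi_b$ is a Morse function. Regular points are dense, by Sard's theorem. For large $|b|$ the function $\Phi_b/|b|$ is $C^2$-close to a linear one. It then has just two stationary points, both nondegenerate: a minimum near $b/|b|$ and a maximum near $-b/|b|$.

For regular $b$ let $c_k(b)$ be the number of stationary points of index $k$. The Morse inequalities say that

$$\sum_{k=0}^m c_kT^k=1+T^m+(1+T)\sum_{l=1}^m\rho_lT^{l-1},\qquad \rho_l=\rho_l(b)\ge0.\tag{1.4}$$

Hence

$$c_0=1+\rho_1,\qquad c_k=\rho_k+\rho_{k+1}\ \ (0<k<m),\qquad c_m=1+\rho_m,\tag{1.5}$$

and the total number is $2+2\sum\rho_l$. In the setting of [5, §5], $\rho_l=1$ says that the $l$th gap between eigenvalues contains two multipliers.

For $b\notin F_l$, let $\sigma_l(b)$ be the Brouwer degree at $b$ of the restriction of $N$ to $\{\lambda<\kappa_l(x)\}$. It is locally constant off $F_l$. With the appropriate orientation, for regular $b$,

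$$\sigma_l=\sum_{k<l}(-1)^kc_k=1+(-1)^{l-1}\rho_l.\tag{1.6}$$

DEFINITION. The *$l$th focal region* of $\Phi$ is
$$V_l=F_l\cup\{b\notin F_l:\sigma_l(b)\ne1\}.$$

(1.7) LEMMA. (a) *A regular $b$ lies in $V_l$ if and only if $\rho_l(b)>0$.*

(b) *$V_l$ is compact, and it misses every unbounded connected set that misses $F_l$.*

(c) *Each neighborhood of $V_l$ contains the $l$th focal region of every function sufficiently $C^2$-close to $\Phi$.*

*Proof.* Part (a) is (1.6). Part (b) holds because $\sigma_l$ is locally constant and equals $1$ for large $|b|$. For (c), join $\Phi$ to the nearby function by a segment. The $l$th sheet stays in the given neighborhood, so the degree outside that neighborhood does not change. ∎

All chains, homology and cohomology below have coefficients in $\mathbb Z_2$, and $\omega$ is the generator of $H^m(S)$.

**2. Common points of the focal regions.** In this section nothing is assumed of $\Phi$ beyond smoothness.

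(2.1) THEOREM. *Let each of $I^-,I^+\subset\{1,\dots,m\}$ consist of one integer or of two consecutive integers, and let $\max I^-<\min I^+$. Then the regions $V_l$, $l\in I^-\cup I^+$, have a common point.*

*Proof.* Suppose not. Then $\mathbb R^n$ is the union of the open sets
$$P=\bigcup_{l\in I^-}(\mathbb R^n\setminus V_l),\qquad Q=\bigcup_{l\in I^+}(\mathbb R^n\setminus V_l).$$
Let $\Sigma$ be the set of pairs $(b,x)$ with $x$ stationary for $\Phi_b$. By (1.3) it is a submanifold of $\mathbb R^n\times S$ of codimension $m$, and it is a closed subset.

For $l\in I^-$, consider the part of $\Sigma$ over $\mathbb R^n\setminus V_l$. There $\lambda\neq\kappa_l$, so the condition $\lambda<\kappa_l$ selects an open and closed subset.

If $I^-=\{i,i+1\}$, the two selections agree where both are defined. Otherwise some $b\notin V_i\cup V_{i+1}$ would have a stationary point with $\kappa_i<\lambda<\kappa_{i+1}$. This point is nondegenerate of index $i$, so it persists at nearby regular points. But at those points $c_i=\rho_i+\rho_{i+1}=0$.

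The selections therefore define a submanifold $\Sigma^-$ of codimension $m$ that is closed in $P\times S$. In the same way the conditions $\lambda>\kappa_l$, $l\in I^+$, define $\Sigma^+\subset Q\times S$. Since the $\kappa_l$ are ordered,

$$\Sigma^-\cap\Sigma^+=\varnothing.\tag{2.2}$$

Over a regular point of $P$ there is an odd number of points of $\Sigma^-$, by (1.6). The same is true of $\Sigma^+$ over $Q$, because the total number of stationary points is even. By the Künneth formula, the cohomology classes dual to $\Sigma^-$ and $\Sigma^+$ thus have the forms
$$\omega+a,\quad a\in H^m(P),\qquad\text{and}\qquad \omega+a',\quad a'\in H^m(Q).$$
By (2.2) their product vanishes on $(P\cap Q)\times S$:
$$0=(\omega+a)(\omega+a')=(a+a')\,\omega+aa'.$$
Hence $a=a'$ on $P\cap Q$. The Mayer–Vietoris sequence shows that $a$ is the restriction of a class in $H^m(\mathbb R^n)=0$. So the class dual to $\Sigma^-$ is $\omega$.

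Now let $b$ range over a large sphere, which lies in $P$, and let $\xi(b)$ be the maximum point of $\Phi_b$. The map $b\mapsto(b,\xi(b))$ misses $\Sigma^-$, so $\xi^*\omega=0$. This is impossible, since $\xi$ is homotopic to $b\mapsto-b/|b|$. ∎

**3. Distinct stationary points.** The point given by (2.1) may lie on focal sheets, where stationary points coalesce. To obtain distinct ones we must follow them through their degeneracies. Assume in this section that

$$\text{every }\Phi_b\text{ has finitely many stationary points.}\tag{3.1}$$

Each stationary point then has type numbers $\mu_k(b,x)$, whose properties are recalled in (7.1). Put $c_k(b)=\sum_x\mu_k(b,x)$. Then (1.4) holds, and defines $\rho_l(b)$, for every $b$. Let
$$U_l=\{b:\rho_l(b)>0\},\qquad C_l=\mathbb R^n\setminus U_l .$$

Let $D$ be a small closed cap about a stationary point $x$ of $\Phi_b$. For $b'$ near $b$, (7.1) gives integers $q_l=q_l(x,b')\ge0$, with $q_0=q_{m+1}=0$, such that

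$$\sum_{y\in D}\mu_k(b',y)=\mu_k(b,x)+q_k+q_{k+1}.\tag{3.2}$$

Summing over $x$, we find that

$$\rho_l(b')=\rho_l(b)+\sum_xq_l(x,b').\tag{3.3}$$

In particular $U_l$ is open. It is also bounded.

DEFINITION. Let $X\subset\mathbb R^n$ and $w:X\times S\to\mathbb Z_2$. Write $\Gamma(w)$ for the closure of $\{w=1\}$ in $\mathbb R^n\times S$. We call $w$ an *odd system* on $X$ if:

- every fiber $\Gamma(w)_b$ is finite;
- $\sum_xw(b,x)=1$ for each $b\in X$;
- whenever $b\in X$ and the boundary of a cap $D$ misses $\Gamma(w)_b$, the sum $\sum_{y\in D}w(b',y)$ is constant for $b'\in X$ near $b$.

Set $\mu_k=0$ at nonstationary points, and define, modulo $2$,
$$w^-(b,x)=\sum_{k<l}\mu_k(b,x)\qquad(b\in C_l,\ \ l=1,2),$$
$$w^+(b,x)=\sum_{k\ge l}\mu_k(b,x)\qquad(b\in C_l,\ \ l=m-1,m).$$

(3.4) LEMMA. *The functions $w^-$ and $w^+$ are odd systems on $C_1\cup C_2$ and $C_{m-1}\cup C_m$, respectively. Moreover,*

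$$(b,x)\in\Gamma(w^-)\ \text{ implies }\ \lambda\le\kappa_1\ \text{ or }\ \mu_1(b,x)\ne0,\tag{3.5}$$

$$(b,x)\in\Gamma(w^+)\ \text{ implies }\ \lambda\ge\kappa_m\ \text{ or }\ \mu_{m-1}(b,x)\ne0.\tag{3.6}$$

*Proof.* We treat $w^-$; the argument for $w^+$ is the same with the indices reversed.

On $C_1\cap C_2$ we have $c_1=0$, so the two definitions agree. The fibers are finite because $\Gamma(w^-)\subset\Sigma$. The total weight is odd by (1.5). If $b'\in C_l$ is close to $b$, then (3.3) gives $b\in C_l$ and $q_l=0$. Adding (3.2) over $k<l$ now shows that the weight near each stationary point is conserved modulo $2$. Thus $w^-$ is an odd system.

Let $(b,x)\in\Gamma(w^-)$ and $\lambda>\kappa_1$. By (7.1c), $\mu_0$ vanishes near $(b,x)$. There are points $(b',y)$ arbitrarily close to $(b,x)$ with $w^-=1$. These must have $b'\in C_2$ and $\mu_1(b',y)\ne0$. For such $b'$ we have $q_2=0$ by (3.3), and $q_1=0$ by (3.2) with $k=0$. Then (3.2) with $k=1$ gives $\mu_1(b,x)\ne0$. ∎

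(3.7) THEOREM. *Assume* (3.1).

(a) *If $n\ge5$, and $\kappa_1<\kappa_{m-1}$ and $\kappa_2<\kappa_m$ throughout $S$, then $U_1\cap U_2\cap U_{m-1}\cap U_m\neq\varnothing$.*

(b) *If $n\ge4$ and $\kappa_1<\kappa_m$ throughout $S$, then for some $b\in U_{m-1}\cap U_m$ the least value of $\Phi_b$ is attained at more than one point.*

*Proof.* Put $P=U_{m-1}\cap U_m$ and $Q=\mathbb R^n\setminus P$. For large $|b|$ the system $w^+$ on $Q$ is concentrated at the maximum point. By Lemma (7.3), therefore, $\Gamma(w^+)$ meets $\Gamma(w)$ for every odd system $w$ on $P$.

If (a) fails, then $P\subset C_1\cup C_2$, and we may take for $w$ the restriction of $w^-$. Some $(b,x)$ then satisfies the conclusions of both (3.5) and (3.6). By (3.6) and (7.1c), $\lambda\ge\kappa_{m-1}>\kappa_1$. So (3.5) gives $\mu_1\ne0$, whence $\lambda\le\kappa_2<\kappa_m$. Now (3.6) gives $\mu_{m-1}\ne0$. But by (7.1c), the conditions $\mu_1\neq0$ and $\kappa_1<\lambda$ force all other type numbers to vanish. Since $m-1\ge3$, this is a contradiction.

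If (b) fails, the minimum point of $\Phi_b$ is unique for $b\in P$, and so depends continuously on $b$. Giving it weight $1$ defines an odd system $w$ on $P$. At each $(b,x)\in\Gamma(w)$ the point $x$ minimizes $\Phi_b$. Hence $\lambda\le\kappa_1<\kappa_m$ and $\mu_{m-1}=0$. By (3.6), $\Gamma(w)$ misses $\Gamma(w^+)$, which is again a contradiction. ∎

**4. The main result.** We can now give the lower bound for problem (1.2).

(4.1) THEOREM. *Let $n\ge5$, and let $\Phi$ be a $C^\infty$ function on the unit sphere of $\mathbb R^n$.*

(a) *For some $b\in\mathbb R^n$, the function $\Phi_b$ has at least ten stationary points, counted with multiplicity (Milnor number, possibly infinite).*

(b) *Suppose that*

$$\text{at no point of }S\text{ do }n-2\text{ of the numbers }\kappa_1,\dots,\kappa_{n-1}\text{ coincide.}\tag{4.2}$$

*Then some $\Phi_b$ has at least ten distinct stationary points. The functions satisfying* (4.2) *form an open dense subset of $C^\infty(S)$.*

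(c) *If $n=5$ and both* (3.1) *and* (4.2) *hold, then for all $b$ in a nonempty open set $\Phi_b$ is a Morse function with at least two stationary points of each index $0,1,2,3,4$.*

*Proof.* Condition (4.2) is the hypothesis on the $\kappa_l$ in (3.7a). If (3.1) fails, some $\Phi_b$ has infinitely many stationary points. If it holds, the regular points of $U_1\cap U_2\cap U_{m-1}\cap U_m$ form a nonempty open set. At these points four of the $\rho_l$ are positive. By (1.5), this proves (c) and the count in (b).

Condition (4.2) is plainly open. The symmetric $m\times m$ matrices with an eigenvalue of multiplicity at least $m-1$ form a finite union of manifolds of codimension at least $m(m-1)/2-1$. This exceeds $m$ when $m\ge4$. At each $x$, the restricted Hessian of $\Phi+x^TAx$ is a surjective affine function of the symmetric matrix $A$. By parametric transversality, $\Phi+x^TAx$ satisfies (4.2) for almost every $A$. This completes (b).

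For (a), take such matrices $A_\nu\to0$, together with vectors $b_\nu$ giving at least ten stationary points. The $b_\nu$ are bounded, so we may suppose that $b_\nu\to b$. In a smooth family, a solution of (1.3) of finite multiplicity $r$ splits into at most $r$ solutions [6, Chap. VII, §2]. The total multiplicity for $\Phi_b$ is therefore at least ten. ∎

For $n=5$ the number ten in (b) cannot be raised. A quadratic form with distinct eigenvalues satisfies (4.2), by interlacing, and by [5] it never yields more than ten stationary points.

**5. The focal regions that must meet.** Theorem (2.1) turns out to give every intersection that is forced.

(5.1) THEOREM. *Let $I$ be a nonempty subset of $\{1,\dots,m\}$. The regions $V_l$, $l\in I$, have a common point for every smooth $\Phi$ if and only if $I$ contains no three integers $i,j,k$ with*

$$j\ge i+2,\qquad k\ge j+2.\tag{5.2}$$

*In particular, $V_1\cap\dots\cap V_{n-1}\ne\varnothing$ for every $\Phi$ if and only if $n\le5$. For each $n\ge6$ there is a nonempty $C^2$-open set of functions for which no regular $b$ makes all the $\rho_l$ positive.*

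*Proof of sufficiency.* If $I$ has at most two elements, apply (2.1) with $I^-$ and $I^+$ single integers. Otherwise let $i=\min I$, and put $I^-=I\cap\{i,i+1\}$ and $I^+=I\setminus I^-$. In the absence of (5.2), $I^+$ consists of one integer or two consecutive ones, and (2.1) applies.

*Proof of necessity.* Given (5.2), we construct $\Phi$ with $V_i\cap V_j\cap V_k=\varnothing$. Write $x=(u,v,y,z)$ and $z=(z_-,z_+)$, where
$$u,v\in\mathbb R,\qquad y\in\mathbb R^{k-i-2},\qquad z_-\in\mathbb R^i,\qquad z_+\in\mathbb R^{n-k}.$$
Begin with the quadratic form
$$\Phi_0=\tfrac12x^TAx=uv-\tfrac34v^2-|z_-|^2+\tfrac14|z_+|^2 .$$
The matrix $A$ has three eigenvalues:

- $-2$, on the space $E_-$ of dimension $i+1$ spanned by the $z_-$-axes and $(u,v)=(1,-2)$;
- $0$, on the $y$-space, whose dimension is at least $2$;
- $\tfrac12$, on the space $E_+$ of dimension $n-k+1$ spanned by the $z_+$-axes and $(u,v)=(2,1)$.

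Choose a smooth $\psi$ supported in $[-1,1]$ with $\psi(0)=0$ and $\psi'(0)=2$. Choose a smooth $\chi$ supported in $|z|\le\frac1{10}$ with $\chi(0)=1$. For small $\varepsilon>0$ put

$$\Phi=\Phi_0-\varepsilon\,\psi(v/\varepsilon)\,\chi(z).\tag{5.3}$$

This agrees with $\Phi_0$ near each point of $S$ outside the set
$$Z=\{x\in S:|v|\le\varepsilon,\ |z|\le\tfrac1{10}\}.$$
On $Z$ we have $|(u,y)|\ge0.99$. Write $\hat b=(b_u,b_y)$ for the $(u,y)$-part of a vector $b$. If $b=N(x,\lambda)$, then

$$\hat b=(v,0)-\lambda\,(u,y).\tag{5.4}$$

*The region $V_j$.* At every point the Hessian form of $\Phi$ on $\mathbb R^n$ can be written

$$2\,dv\,(du+L)+G(dz).\tag{5.5}$$

Here $L$ is linear in $dv$ and $dz$, and $G$ differs by $O(\varepsilon)$ from $-2|dz_-|^2+\frac12|dz_+|^2$. So (5.5) has the same inertia as $A$. In increasing order, its eigenvalues numbered $i+2,\dots,k-1$ vanish. Since $i+2\le j\le k-2$, interlacing gives $\kappa_j=0$ on all of $S$.

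Thus $F_j=\nabla\Phi(S)$. This set lies in the subspace $b_y=0$ of codimension at least $2$, so its complement is connected. By (1.7b),

$$V_j=\nabla\Phi(S).\tag{5.6}$$

*The regions $V_i$ and $V_k$.* Off $Z$, interlacing gives $\kappa_i=-2$ and $\kappa_k=\frac12$. The corresponding focal points $(A+2I)x$ and $(A-\frac12I)x$ lie in $E_-^\perp$ and $E_+^\perp$.

Let $x\in Z$, and let $e$ be the unit vector along the $(u,y)$-part of $x$. For each $a$ in the $z_-$-space there is a unique $t$ with $a+te\perp x$, and $|t|\le|a|/9$. On these vectors (5.5) equals $(-2+O(\varepsilon))|a|^2$. They form a space of dimension $i$, so the minimax principle gives
$$\kappa_i\le-2\cdot\tfrac{81}{82}+O(\varepsilon)<-1.9 .$$
The same argument with the $z_+$-space, of dimension $m-k+1$, gives
$$\kappa_k\ge\tfrac12\cdot\tfrac{81}{82}-O(\varepsilon)>0.49 .$$
Together with (5.4), these estimates show that $F_i$ and $F_k$ lie in the respective right-hand sides of

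$$V_i\subset E_-^\perp\cup\{|\hat b|\ge1.8\},\qquad V_k\subset E_+^\perp\cup\{|\hat b|\ge0.48\}.\tag{5.7}$$

The complement of each right-hand side is an unbounded convex open set with a subspace of codimension at least $2$ removed. It is therefore connected and unbounded, and (5.7) follows from (1.7b).

*The intersection.* Suppose $b\in V_i\cap V_j\cap V_k$. By (5.6), $b=\nabla\Phi(x)$ for some $x\in S$. So $b_y=0$ and $|\hat b|=|v|\le1$, and (5.7) gives $b\perp E_-$.

If $x\notin Z$, then $b=Ax$, so $x\perp E_-$. This means that $u=2v$, and so $|v|\le1/\sqrt5<0.48$. If $x\in Z$, then $|v|\le\varepsilon$. In either case (5.7) gives $b\perp E_+$ as well. Hence $b=0$.

The equation $\nabla\Phi(x)=0$ can be solved directly. Its $u$-component gives $v=0$. Its $z$-components then give $z=0$, since $\psi(0)=0$. Its $v$-component finally gives $u=\psi'(0)=2$, which is impossible on $S$.

Thus the three compact regions have no common point. By (1.7c) the same holds for all functions $C^2$-close to (5.3). The last assertions follow from (1.7a), since a triple (5.2) exists in $\{1,\dots,m\}$ exactly when $m\ge5$. ∎

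**6. Geometrical interpretation.** Let $K\subset\mathbb R^n$ be a convex body with $C^\infty$ boundary of positive curvature. Take for $\Phi$ its support function, homogeneous of degree one. Then $\nabla\Phi(x)$ is the boundary point with outer normal $x$, and the $\kappa_l(x)$ are the principal radii of curvature there.

Equation (1.3) says that $b$ lies on the normal line at that point, at depth $\lambda=\Phi_b(x)$. The sets $F_l$ are the sheets of the evolute. Condition (4.2) says that no principal curvature has multiplicity $n-2$ or more. For $n=5$ it excludes only triple and quadruple principal curvatures.

(6.1) THEOREM. *Let $K$ be as above.*

(a) *If $n\ge5$, some point of $\mathbb R^n$ lies on at least ten normals of $K$, counted with multiplicity. Under* (4.2) *some point lies on normals from ten distinct boundary points.*

*Suppose also that no point of $\mathbb R^n$ lies on infinitely many normals.*

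(b) *If $n\ge5$,* (4.2) *holds, and $F_1\subset K$, then an interior point of $K$ lies on normals from ten distinct boundary points.*

(c) *If $n\ge4$ and the boundary has no umbilic (a point where all principal curvatures agree), then an interior point of $K$ lies on normals from eight distinct boundary points.*

*Proof.* Part (a) restates (4.1).

If a stationary point $x$ has $\lambda\le0$, then $b=\nabla\Phi(x)+|\lambda|x$, so $\nabla\Phi(x)$ is the point of $K$ nearest to $b$. For each $b$ there is therefore at most one such $x$.

For (b), take a regular $b$ in the intersection given by (3.7a). Then $\Phi_b$ has at least two local minima, and one of them has $0<\lambda<\kappa_1$. So $b$ lies strictly between a boundary point and a point of $F_1\subset K$. Since $K$ is strictly convex, $b$ is interior.

For (c), take $b$ from (3.7b). The least value of $\Phi_b$ is attained twice, so it is positive, and $b$ is interior. Also $c_0(b)\ge2$, so $b\in U_1\cap U_{m-1}\cap U_m$. At nearby regular points three of the $\rho_l$ are positive. ∎

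The condition $F_1\subset K$ holds, for example, for bodies of constant width and for all bodies sufficiently $C^2$-close to a ball.

**7. Lemmas from topology.** We collect here the tools used in §3. For an isolated stationary point $x$ of $f=\Phi_b$, the *type numbers* are
$$\mu_k(b,x)=\dim H_k\bigl(\{f\le f(x)\},\ \{f\le f(x)\}\setminus\{x\}\bigr).$$
The first lemma is a list of known results.

(7.1) LEMMA. *Assume* (3.1).

(a) *The type numbers are finite, and their sums $c_k$ satisfy* (1.4). *For a local minimum, or a nondegenerate point of index $k$, the only nonzero type number is $\mu_0=1$, or $\mu_k=1$, respectively.*

(b) *If a closed cap $D$ centered at $x$ contains no other stationary point of $\Phi_b$, then* (3.2) *holds for all $b'$ near $b$.*

(c) *If $\mu_k(b,x)\ne0$, then $\kappa_k\le\lambda\le\kappa_{k+1}$, where $\kappa_0=-\infty$ and $\kappa_{m+1}=\infty$. If in addition $\kappa_k<\lambda$, all other type numbers of $x$ vanish.*

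For (a) see [1, Chap. I, §4]. Part (c) is the usual corollary of the Gromoll–Meyer shifting theorem [1, Chap. I, §5]. For (b), the cap $D$ is an isolating neighborhood for the downward gradient flow of $\Phi_b$, and its Conley index has Betti numbers $\mu_k(b,x)$. It remains isolating, with the same index, for $b'$ near $b$. Equation (3.2) is the Morse relation for that index [2, §3].

Odd systems are weighted maps in the sense of Darbo [4], who showed that such maps act on homology. We need control of supports, and so we give a direct construction. Write $|c|$ for the support of a singular chain $c$.

(7.2) LEMMA. *Let $w$ be an odd system, $X$ a compact subset of its domain, and $\varepsilon>0$. There is $\delta>0$ with the following property. Let $L$ be a finite simplicial complex in $\mathbb R^n$, of mesh less than $\delta$, whose vertices are within $\delta$ of $X$. Then there is an augmentation-preserving chain map $\varphi$ from $L$ to the singular chains of $S$ such that, for each simplex $\sigma$, every point of $\sigma\times|\varphi\sigma|$ is within $\varepsilon$ of $\Gamma(w)$.*

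*Proof.* For a vertex $v$ let $b_v$ be a nearest point of $X$, and put $\varphi v=\sum_xw(b_v,x)\,x$. With this choice on vertices, we prove the assertion for the $k$-skeleton, and for all $\varepsilon$, by induction on $k$. The case $k=0$ is clear.

Write $\Gamma=\Gamma(w)$. For each $b\in X$ choose disjoint small open caps, of radius less than $\varepsilon/2$, about the points of $\Gamma_b$. Call their union $D_b$. Choose an open ball $O_b$ about $b$, of radius less than $\varepsilon/2$, such that the weight in each cap is constant over $O_b\cap X$, and such that $\Gamma_c\subset D_b$ for all $c\in\overline{O}_b$. Keep finitely many of these balls that cover $X$.

The compact sets $\overline O_b\times(S\setminus D_b)$ miss $\Gamma$. Choose a positive $\varepsilon'<\varepsilon$ smaller than their distances from $\Gamma$. Take a $\delta$ that serves for $k-1$ and $\varepsilon'$. Decrease it so that each simplex, together with the points $b_v$ belonging to its vertices, lies in a single $O_b$.

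For a $k$-simplex $\sigma$ and such a ball $O_b$, the chain $\varphi\partial\sigma$ is then a cycle in $D_b$. If $k=1$, it has an even number of points in each cap. It therefore bounds a chain in $D_b$, which we take as $\varphi\sigma$. ∎

(7.3) LEMMA. *Let $P\subset\mathbb R^n$ be bounded and open, with complement $Q$. Let $w^-$ and $w^+$ be odd systems on $P$ and $Q$. Suppose that $x\cdot b\le-|b|/2$ for all $(b,x)\in\Gamma(w^+)$ with $|b|$ large. Then $\Gamma(w^-)\cap\Gamma(w^+)\ne\varnothing$.*

*Proof.* Suppose the two sets are disjoint. Since $\Gamma(w^-)$ is compact, their distance exceeds $3\varepsilon$ for some positive $\varepsilon<\frac1{10}$. Let $B$ be a large cube centered at the origin.

Apply (7.2) to $w^+$ and $Q\cap B$, obtaining $\delta$. Apply it again to $w^-$ and the compact set
$$X=\{b\in B:\operatorname{dist}(b,Q)\ge\delta/2\},$$
obtaining $\delta'$. Triangulate $B$ with mesh less than $\varepsilon$, $\delta/2$ and $\delta'$. Let $L^-$ consist of the simplices contained in $X$. Let $L^+$ consist of those whose vertices are within $\delta$ of $Q\cap B$. Then $B=L^-\cup L^+$ and $\partial B\subset L^+$. Let $\varphi^-$ and $\varphi^+$ be the chain maps on $L^-$ and $L^+$.

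If $\tau,\tau'$ are faces of one simplex of $L^-\cap L^+$, then $|\varphi^-\tau|$ and $|\varphi^+\tau'|$ are disjoint, by the choice of $\varepsilon$. Order the vertices. The chain map
$$[v_0\cdots v_k]\ \mapsto\ \sum_{r=0}^k\varphi^-[v_0\cdots v_r]\times\varphi^+[v_r\cdots v_k]$$
then takes $L^-\cap L^+$ into the complement of the diagonal of $S\times S$. It pulls $\omega\times1$ and $1\times\omega$ back to $(\varphi^-)^*\omega$ and $(\varphi^+)^*\omega$.

Off the diagonal, the first projection is homotopic to the negative of the second, so $\omega\times1=1\times\omega$ there. Hence the two pulled-back classes agree on $L^-\cap L^+$. Since $H^m(B)=0$, the Mayer–Vietoris sequence gives $(\varphi^+)^*\omega=0$.

On the other hand, assign to each simplex of $\partial B$ the union of the hemispheres $\{x:x\cdot v<0\}$ over its vertices $v$. These hemispheres have a common point, so their union is acyclic. When $B$ is large, this assignment carries both $\varphi^+$ and the map $b\mapsto-b/|b|$. The two are therefore chain homotopic on $\partial B$. So $(\varphi^+)^*\omega\ne0$, a contradiction. ∎
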